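# An Approximation Scheme for Nonlinear Mixed-Integer Optimal Control under Minimum Dwell Time Constraints and Quadratic Growth

Claude

*Autonomous unpublished manuscript*

**Abstract** Minimum dwell time (MDT) constraints leave a gap between a mixed-integer optimal control problem and its relaxation. Rounding bounds do not tell how much of the observed loss is unavoidable. We approximate the integer optimum itself. We treat nonlinear problems without state constraints, with a fixed number of modes and control components, fixed Lipschitz bounds on the data and their first derivatives, and either a bounded horizon or contractive dynamics. If the relaxed objective grows quadratically, at a fixed rate, in the accumulated control deviation, we compute a feasible control and a global lower bound that differ by at most ε times the true integrality gap plus a tolerance ζ. For fixed ε, the effort is polynomial in the grid size, the horizon, the state dimension and 1/ζ, for all dwell times. Unless P = NP, the dependence on 1/ε cannot be polynomial, and growth of any order above two admits no constant-factor approximation.

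**Keywords** Optimal control · switched dynamic systems · minimum dwell time constraints · approximation schemes · shortest paths

**Mathematics Subject Classification** 49M25 · 68W25 · 90C11 · 93C30

## 1 Introduction

We study mixed-integer optimal control problems (MIOCPs) of the form

$$
\begin{aligned}
\min_{v\in\Omega}\quad & J(v):=\Phi(x(T))+\int_0^T\sum_{k=1}^m v_k(t)\,\ell_k(t,x(t))\,dt\\
\text{s.t.}\quad & \dot x=F(t,x)v:=\sum_{k=1}^m v_kf_k(t,x),\qquad x(0)=x_0\in\mathbb R^{n_x}.
\end{aligned}\tag{1.1}
$$

Controls in $\Omega$ take values in a finite set $V\subset\mathbb R^m$, switch only on a grid with $N$ intervals, and obey a minimum up time $C_U$ and a minimum down time $C_D$. When $V$ consists of the unit vectors, (1.1) is the outer convexification of a general switched system. Let $J^\star$ be its optimal value and $J_{\rm rel}$ the optimal value over all measurable controls with values in $\operatorname{conv}V$. We call $J^\star-J_{\rm rel}$ the *integrality gap*.

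### 1.1 Related work

Several methods aim at $J^\star$ directly. Gauss–Newton decompositions [7] and sequential mixed-integer quadratic programming [9] improve on rounding in practice, but solve hard subproblems and are heuristics in the nonconvex case. Penalty alternating direction methods [11] and iterative switching time optimization [1] do not certify global optimality either.

Global guarantees come from branch and bound for parabolic problems [6], optimistic tree search [14] and relaxed dynamic programming [15], without general polynomial bounds on the effort. Dynamic programming on a state grid is exponential in $n_x$. The convex hull of binary controls with dwell times has an extended formulation [5], but minimizing $J$ over this hull need not close any of the gap (Remark 3).

### 1.2 Results for the CIA decomposition

The combinatorial integral approximation (CIA) decomposition [17] computes a relaxed solution $u$ and then minimizes

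$$\theta_{\max}(u,v):=\max_{k,t}\Big|\int_0^t(v_k-u_k)\,ds\Big|$$

over $v\in\Omega$. The loss in the objective is $O(\theta_{\max})$ [16]. For the outer convexification with $n_\omega$ modes and maximal grid length $\bar\Delta$, Zeile, Robuschi and Sager [20] prove

$$\min_{v\in\Omega}\theta_{\max}(u,v)\le\tfrac{2n_\omega-3}{2n_\omega-2}\big(\max\{C_U,C_D\}+\bar\Delta\big).$$

See [8] for a related bound. Bestehorn et al. [3] round by a shortest path computation whose labels record the accumulated control, which is the closest predecessor of our graph.

These guarantees compare the rounded control with the relaxation. The experiments in [20] show losses of about 25% for long dwell times, where the CIA objective and the true objective appear unrelated. It remains open there whether the dwell time or the rounding causes such a loss. We ask whether this can be decided, and the avoidable part removed, in polynomial time.

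### 1.3 Contribution

We fix $m$, the number of modes, and a constant $L$ that bounds the data and either the horizon or the contraction time (Assumption 1). There are no state constraints. Let $d$ be the $L^2$-type accumulated control deviation of Definition 2.

1. Around any relaxed control $u$, the objective is a path length in an explicit graph, up to an error $\varepsilon d(u,v)^2+\zeta$, simultaneously for all $v\in\Omega$. For fixed $\varepsilon$, the graph has polynomial size that does not depend on $n_x$ (Theorem 1). No convexity, optimality or growth is required.

2. Suppose that $J$ grows quadratically in $d$, at a fixed rate, around the relaxed minimizer. Then logarithmically many shortest path computations give $\hat v\in\Omega$ and a number $\underline J$ with
$$\underline J\le J^\star\le J(\hat v),\qquad J(\hat v)-\underline J\le\varepsilon\,(J^\star-J_{\rm rel})+\zeta$$
(Theorem 2). The relaxation need not be solved. For nonlinear full-state tracking with a nondegenerate input matrix, the same algorithm gives $J(\hat v)\le(1+\varepsilon)J^\star$ with no separate growth hypothesis (Corollary 2).

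3. The growth order two is a threshold. Unless P = NP, no constant factor is achievable at any order above two, and no fully polynomial scheme exists at order two (Theorem 3). The CIA decomposition has an unbounded ratio already at order two (Proposition 2).

We know of no earlier guarantee of this kind for nonlinear MIOCPs whose state dimension is part of the input. The constants and exponents are large. Our results concern what is computable in polynomial time, and we report no experiments.

The proof uses several classical tools: Goh's transformation [10], one-step schemes based on iterated control integrals [12], fading memory [4], and rounding of dynamic programming states [13, 19]. The new point is that the high-dimensional part of the state can be predicted with small *relative* error from a short record, and that this error enters the objective only quadratically.

### 1.4 Outline

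Section 2 defines the problem class and Section 3 splits the state and the objective. Section 4 presents the algorithm and Section 5 its guarantees. Section 6 discusses their limits and Section 7 concludes. The two longer proofs are in the appendices.

### 1.5 Notations

We write $|\cdot|$ for Euclidean and operator norms, $\|\cdot\|$ for the norm of $L^2(0,T)$, and $\|g\|_*^2:=\|g\|^2+|g(T)|^2$. The letter $C$ denotes constants that depend only on $L$, $m$ and $n_\omega$. Arithmetic, evaluations of the data and their derivatives, quadratures, and solutions of initial value problems are treated as exact operations of polynomial cost.

## 2 Mixed-Integer Optimal Control Problem

### 2.1 Definition of Feasible and Relaxed Controls

Let $T\ge1$ and $0=t_0<\dots<t_N=T$. Let $V$ be a finite subset of the unit ball of $\mathbb R^m$, partitioned into *modes* $V_1,\dots,V_{n_\omega}$. In the outer convexification each mode is a single unit vector.

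**Definition 1 (Control sets)** The set $\mathscr A$ consists of all measurable $u:[0,T]\to\operatorname{conv}V$. The set $\Omega$ consists of all $v:[0,T]\to V$ that are constant on each grid interval and obey the following rule. If a mode is switched on at $t_j>0$, it is on during every grid interval that starts in $[t_j,t_j+C_U)$. If it is switched off at $t_j>0$, it is off during every grid interval that starts in $[t_j,t_j+C_D)$.

These are the MDT constraints of [20]. Constant controls are feasible. We write $x_u$ for the trajectory of $u$.

**Definition 2 (Accumulated control deviation)** For $u,v\in\mathscr A$ let
$$\dot\vartheta=-\vartheta+v-u,\qquad\vartheta(0)=0,\qquad d(u,v):=\|\vartheta\|_*.\tag{2.1}$$

The function $d$ is a metric, and $|\vartheta|\le2$, $|\dot\vartheta|\le4$, $d^2\le8T$. With $\theta(t)=\int_0^t(v-u)\,ds$ we have $\vartheta(t)=\theta(t)-\int_0^te^{s-t}\theta(s)\,ds$. Hence
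$$d(u,v)\le C\|\theta\|_*,\qquad d(u,v)^2\le8mT\,\theta_{\max}(u,v)^2.\tag{2.2}$$
Conversely $\theta=\vartheta+\int_0^{\cdot}\vartheta$, so $d$ and $\|\theta\|_*$ are equivalent on bounded horizons.

### 2.2 Optimal Control Problem Class

**Assumption 1** There is a known $L\ge1$ such that the following holds for all $k$.

(a) The function $f_k$ is $C^1$, and $\partial_xf_k$ is bounded by $L$ and $L$-Lipschitz in $(t,x)$. The function $\ell_k$ is measurable in $t$. The gradients $\nabla_x\ell_k(t,\cdot)$ and $\nabla\Phi$ exist and are $L$-Lipschitz.

(b) For every $u\in\mathscr A$, the functions $f_k$, $\partial_tf_k$ and $\nabla_x\ell_k$, evaluated at $(t,x_u(t))$, are bounded by $L$ and $L$-Lipschitz in $t$. Moreover $|\ell_k(t,x_u(t))|\le L$ and $|\nabla\Phi(x_u(T))|\le L$.

(c) Either $T\le L$, or the dynamics are *contractive*: $\xi^\top\partial_x(F(t,x)v)\,\xi\le-|\xi|^2/L$ for all $t,x,\xi$ and all $v\in V$.

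This assumption is in force throughout. Every problem with $C^2$ data and bounded relaxed trajectories satisfies it for some $L$, after a cut-off away from these trajectories.

**Definition 3 (Growth)** The problem has *growth of order $q$* with constant $\gamma\in(0,1]$ if some $u^\star\in\mathscr A$ satisfies
$$J(u)\ge J(u^\star)+2\gamma\,d(u,u^\star)^q\qquad\text{for all }u\in\mathscr A.\tag{2.3}$$
It has *two-point growth* above $J_0\in\mathbb R$ if
$$\gamma\,d(v,v')^2\le(J(v)-J_0)+(J(v')-J_0)\qquad\text{for all }v,v'\in\Omega.\tag{G}$$

Growth of order two implies (G) with $J_0=J_{\rm rel}$, by the triangle inequality. The quantity $\|\theta\|_*^2$ is the usual quadratic order in the second-order theory of control-affine problems [2]. We assume nothing about the switching structure of $u^\star$, and the fields $f_k$ need not commute.

## 3 Decomposition of the State and the Objective

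Fix a reference $u\in\mathscr A$. Put $\bar x=x_u$, $\bar F(t)=F(t,\bar x(t))$ and
$$G(t,e):=F(t,\bar x(t)+e)-\bar F(t).$$
Then $G(t,0)=0$, and $\partial_eG$ is bounded and Lipschitz in $(t,e)$. In particular,
$$|G(t,e)|\le C|e|,\qquad|G(t,e)-G(s,e)|\le C|t-s||e|.\tag{3.1}$$
The chain rule gives $\dot{\bar F}=D_0+\sum_ku_kD_k$. Here the $l$th columns of $D_0$ and $D_k$ are $\partial_tf_l$ and $(\partial_xf_l)f_k$, evaluated along $\bar x$. These matrices are bounded and Lipschitz with constant $C$.

For $v\in\mathscr A$ we split the state deviation as
$$e:=x_v-\bar x=\bar F\vartheta+y.$$
The first term has only $m$ degrees of freedom. The second is high-dimensional but slow.

**Lemma 1 (Slow state)** We have $y(0)=0$ and
$$\dot y=Y(t,v,\vartheta,y):=G(t,\bar F\vartheta+y)v+(\bar F-\dot{\bar F})\vartheta.\tag{3.2}$$
Moreover $\sup|y|\le C$ and $\|y\|+\|\dot y\|+\sup|y|\le C\|\vartheta\|$.

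*Proof* Equation (3.2) follows from $\dot e=\bar F(v-u)+G(t,e)v$ and (2.1). It has the form $\dot y=G(t,y)v+O(|\vartheta|)$. In either case of Assumption 1(c), Gronwall's inequality gives
$$|y(t)|\le C\int_0^te^{-(t-s)/L}|\vartheta(s)|\,ds.$$
The bounds follow from $|\vartheta|\le2$, the inequalities of Young and Cauchy–Schwarz, and $|Y|\le C(|\vartheta|+|y|)$. □

Let $p$ be the adjoint along $u$:
$$H_k(t,x):=\ell_k(t,x)+p(t)^\top f_k(t,x),\qquad-\dot p=Qu,\qquad p(T)=\nabla\Phi(\bar x(T)),$$
where $Q(t)$ has the columns $q_k=\nabla_xH_k(t,\bar x(t))$. Gronwall's inequality in reverse time gives $|p|\le C$. Hence $Q$ is bounded and Lipschitz with constant $C$. Let $\bar H=(H_k(t,\bar x(t)))_k$, and define the Taylor remainders
$$R_k(t,e)=H_k(t,\bar x+e)-\bar H_k-q_k^\top e,\qquad R_\Phi(e)=\Phi(\bar x(T)+e)-\Phi(\bar x(T))-p(T)^\top e.$$

**Definition 4 (Transformed costs)**
$$
\begin{aligned}
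\Psi(t,v,\vartheta,y):={}&(v-u)^\top(\bar H+Q^\top\bar F\vartheta)+\sum_kv_kR_k(t,\bar F\vartheta+y)\\
&+\vartheta^\top\big[(Q-\dot Q)^\top y-Q^\top Y(t,v,\vartheta,y)\big],\\
\Psi_T(\vartheta,y):={}&R_\Phi(\bar F(T)\vartheta+y)+\vartheta^\top Q(T)^\top y.
\end{aligned}
$$

**Lemma 2 (Objective representation)** For all $v\in\mathscr A$,
$$J(v)=J(u)+\int_0^T\Psi(t,v,\vartheta,y)\,dt+\Psi_T(\vartheta(T),y(T)).\tag{3.3}$$
The function $\Psi$ is $C$-Lipschitz in $\vartheta$ for $|\vartheta|\le3$ and $|y|\le C$. For all $\vartheta,y,\hat y$ it satisfies
$$|\Psi(t,v,\vartheta,y)-\Psi(t,v,\vartheta,\hat y)|\le C(|\vartheta|+|y|+|\hat y|)\,|y-\hat y|.\tag{3.4}$$
Both properties also hold for $\Psi_T$.

*Proof* Adding $\int_0^T\frac{d}{dt}(p^\top e)\,dt-p(T)^\top e(T)=0$ to $J(v)-J(u)$ yields
$$J(v)-J(u)=R_\Phi(e(T))+\int_0^T\Big[(v-u)^\top(\bar H+Q^\top e)+\sum_kv_kR_k(t,e)\Big]dt.$$
Insert $e=\bar F\vartheta+y$. Since $v-u=\dot\vartheta+\vartheta$, integration by parts gives
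$$\int_0^T(v-u)^\top Q^\top y\,dt=\vartheta(T)^\top Q(T)^\top y(T)+\int_0^T\vartheta^\top\big[(Q-\dot Q)^\top y-Q^\top\dot y\big]dt.$$
This proves (3.3). The estimates hold because $|\nabla_eR_k|+|\nabla R_\Phi|\le C|e|$ and because $Y$ is $C$-Lipschitz in $(\vartheta,y)$ and vanishes at $(0,0)$. □

By (3.4), a prediction of $y$ with error $\delta\,d(u,v)$ determines the objective with error $C\delta\,d(u,v)^2$.

## 4 Finite Memory Rounding

Let $\varepsilon,\zeta\in(0,\frac12]$, and let $C_0$ be a sufficiently large constant depending only on $L$ and $m$. Set
$$n_b=\Big\lceil\frac{C_0T}{\varepsilon}\Big\rceil,\qquad\delta=\frac T{n_b},\qquad n_r=\Big\lceil\frac{2L}{\delta}\ln\frac1\delta\Big\rceil,\qquad\eta=\min\Big\{\delta,\frac{\zeta}{C_0T}\Big\}.$$
The *blocks* are $B_b=[s_b,s_{b+1})$ with $s_b=b\delta$. They do not depend on the grid or on the dwell times, and one block may contain many switches. Grid points and block boundaries together divide $[0,T]$ into $n_s\le N+n_b$ *steps*. Put $\rho=\eta/(8mn_s)$.

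**Definition 5 (Block signature)** The signature $S_b=(S^v,S^\vartheta,S^{v\vartheta},S^{u\vartheta})$ of $v$ is the mean of $(v,\vartheta,v\vartheta^\top,u\vartheta^\top)$ over $B_b$. It has $n_S=2m+2m^2$ entries.

**Definition 6 (Predictor)** Let $S\in\mathbb R^{n_S}$ and $y\in\mathbb R^{n_x}$. Evaluate all time-dependent quantities at $s_b$, write $\bar f_l$ for the columns of $\bar F$, and put $\tilde e=\bar FS^\vartheta+y$. Define
$$
\begin{aligned}
\Gamma_b(y,S):={}&G(s_b,\tilde e)S^v+\sum_{k,l}\big(S^{v\vartheta}_{kl}-S^v_kS^\vartheta_l\big)\,\partial_xf_k(s_b,\bar x+\tilde e)\,\bar f_l\\
&+(\bar F-D_0)S^\vartheta-\sum_kD_k\,(S^{u\vartheta}_{k,\cdot})^\top.
\end{aligned}
$$
Given stored signatures $\hat S_j$, the prediction $\hat y_b$ is obtained by applying the maps $y\mapsto y+\delta\Gamma_j(y,\hat S_j)$ for $j=\max\{b-n_r,0\},\dots,b-1$ successively to $0$.

**Definition 7 (Rounding graph)** The graph $\mathscr G(u,\varepsilon,\zeta)$ has one layer for each step boundary. A node carries four labels:

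1. the last control value and the last switching time of each mode, if any;
2. a deviation $\hat\vartheta\in\rho\mathbb Z^m$;
3. an accumulator in $\rho\mathbb Z^{n_S}$;
4. the stored signatures of the last $n_r$ completed blocks, or of all completed blocks if there are fewer.

At the source, labels 2 and 3 are zero and the others are empty. From each node before time $T$ there is one arc for every value of $V$ that the grid and the MDT constraints allow on the next step. This can be read off label 1, which is updated accordingly.

Along an arc, $\hat\vartheta(t)$ follows the differential equation in (2.1), starting from label 2. The accumulator increases by $\delta^{-1}\int(v,\hat\vartheta,v\hat\vartheta^\top,u\hat\vartheta^\top)\,dt$. At the end of the step both are rounded to a nearest lattice point. If the step completes block $b$, each accumulator entry is further rounded toward zero onto
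$$\{0\}\cup\{\pm\tfrac\eta4(1+\delta)^j:\ j=0,1,\dots\}.\tag{4.1}$$
The result is stored as $\hat S_b$, and the accumulator is reset to zero.

An arc within $B_b$ has the two lengths
$$\int_{\rm step}\Big[\Psi(t,v,\hat\vartheta,\hat y_b)\pm\tfrac\varepsilon2|\hat\vartheta|^2\Big]dt,$$
where $\hat y_b$ is computed from label 4. Each node at time $T$ is joined to the sink by an arc with lengths
$$J(u)+\Psi_T(\hat\vartheta,\hat y_{n_b})\pm\big(\tfrac\varepsilon2|\hat\vartheta|^2+\tfrac\zeta2\big).$$
Only nodes reachable from the source are kept.

The labels are determined by the chosen control values. Source–sink paths therefore correspond one-to-one to controls $v\in\Omega$. We denote their lengths by $J^\pm(v)$. No label contains a state vector.

**Algorithm 1: Iterated finite memory rounding**

*Input:* Problem (1.1) and $\gamma,\varepsilon,\zeta\in(0,1]$.
*Output:* A control $\hat v\in\Omega$ and a lower bound $\underline J$.

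1. Choose any $v^0\in\Omega$ and set $n=1+\lceil\log_2(4T/\zeta)\rceil$.
2. For $i=0,\dots,n-1$, let $v^{i+1}$ be a shortest path for $J^+$ in $\mathscr G(v^i,\gamma\varepsilon/16,\zeta/4)$.
3. Return $\hat v=v^n$ and the shortest path length $\underline J$ for $J^-$ in $\mathscr G(v^n,\gamma\varepsilon/16,\zeta/4)$.

## 5 Approximation of the Integer Optimum

### 5.1 Approximation Results through Finite Memory Rounding

**Theorem 1 (The objective as a path length)** Under Assumption 1, let $u\in\mathscr A$ and $\varepsilon,\zeta\in(0,\frac12]$. Then every $v\in\Omega$ satisfies
$$J(v)-\varepsilon d(u,v)^2-\zeta\le J^-(v)\le J(v)\le J^+(v)\le J(v)+\varepsilon d(u,v)^2+\zeta.$$
The number of arcs of $\mathscr G(u,\varepsilon,\zeta)$ is at most
$$\exp\!\big(C\varepsilon^{-1}\ln^2(1/\varepsilon)\big)\,|V|^2\Big(\frac{N+T}{\zeta}\Big)^{4m^2+6m+n_\omega+2}.$$

*Proof* See Appendix A. □

Building the graph takes one state solve and one adjoint solve. Each arc then needs at most $n_r$ predictor evaluations and a bounded number of quadratures. The state dimension affects only the cost of these operations.

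**Corollary 1 (Guarantee without growth)** Under Assumption 1, $\min J^-\le J^\star$, and a shortest path $\hat v$ for $J^+$ satisfies
$$J(\hat v)\le\min_{v\in\Omega}\big\{J(v)+\varepsilon d(u,v)^2\big\}+\zeta.$$

*Proof* We have $J^-\le J$, and $J(\hat v)\le J^+(\hat v)\le J^+(v)$ for all $v\in\Omega$. □

By (2.2), no rounding $v$ of $u$ beats $\hat v$ by more than $8\varepsilon mT\theta_{\max}(u,v)^2+\zeta$. Under growth, the error can be charged to the gap itself.

**Theorem 2 (Approximation scheme)** Let Assumption 1 and (G) hold. For every grid and all dwell times, Algorithm 1 returns $\hat v\in\Omega$ and $\underline J\le J^\star$ with
$$J(\hat v)-\underline J\le\varepsilon(J^\star-J_0)+\zeta.\tag{5.1}$$
Its effort is at most
$$\exp\!\Big(\frac{C}{\gamma\varepsilon}\ln^2\frac{16}{\gamma\varepsilon}\Big)\cdot\operatorname{poly}(N,T,|V|,n_x,1/\zeta),$$
where the degree of the polynomial is independent of $\varepsilon$, $\gamma$ and $L$.

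Let $r$ be the minimum of $1$, the shortest grid length, and the least distance between two points of $V$. The choice $\zeta=\varepsilon\gamma r^5/96$ gives
$$J(\hat v)-J_0\le(1+\varepsilon)(J^\star-J_0).\tag{5.2}$$
Under growth of order two, these statements hold with $J_0=J_{\rm rel}$.

*Proof* The effort and the inequality $\underline J\le J^\star$ follow from Theorem 1. Let $v^\star$ be optimal, and put
$$g=J^\star-J_0,\qquad h_i=J(v^i)-J^\star,\qquad\beta=\varepsilon/16,\qquad\zeta'=\zeta/4.$$
Condition (G) with $v=v'=v^\star$ shows $g\ge0$. Corollary 1 gives $h_{i+1}\le\beta\gamma\,d(v^i,v^\star)^2+\zeta'$. Since $d^2\le8T$, we have $h_1\le T$. By (G),
$$h_{i+1}\le\beta h_i+2\beta g+\zeta'.$$
The choice of $n$ then yields $h_n\le\zeta'+\frac{16}{15}(2\beta g+\zeta')$.

In the last graph, Theorem 1 and (G) give, for every $v\in\Omega$,
$$J^-(v)\ge J_0+(1-\beta)(J(v)-J_0)-\beta(g+h_n)-\zeta'\ge J^\star-2\beta g-\beta h_n-\zeta'.$$
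Therefore
$$J(\hat v)-\underline J\le(1+\beta)h_n+2\beta g+\zeta'\le\tfrac13\varepsilon g+\zeta,\tag{5.3}$$
which implies (5.1).

For (5.2) we may assume $\hat v\ne v^\star$. Let the first grid interval on which they differ start at $t_j$. Their deviation satisfies $|\vartheta(t_j+s)|\ge r(1-e^{-s})\ge rs/2$ for $0\le s\le r$. Thus $d(\hat v,v^\star)^2\ge r^5/12$, and (G) gives $g+h_n\ge\gamma r^5/24$. It follows that $\zeta\le\varepsilon(g+h_n)/4$. By (5.3), $h_n\le\frac7{12}\varepsilon g+\frac14h_n$, so $h_n\le\varepsilon g$. □

The algorithm uses neither $J_0$ nor a relaxed minimizer. Its lower bound remains valid if (G) fails or if $\gamma$ is guessed wrongly.

### 5.2 Implications for Tracking Problems

Growth in the control deviation follows from growth in the state.

**Proposition 1 (Growth in the state)** Let Assumption 1 hold, and suppose that
$$|F(t,x_v(t))\xi|\ge|\xi|/L\qquad\text{for all }t,\ v\in\Omega,\ \xi\in\operatorname{span}(V-V).\tag{5.4}$$
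If some function $x_d$ satisfies $J(v)\ge J_0+\|x_v-x_d\|_*^2/L$ for all $v\in\Omega$, then (G) holds with $\gamma=1/C$.

*Proof* Take $u,v\in\Omega$ and use the notation of Section 3. Let the columns of $Z$ be an orthonormal basis of $\operatorname{span}(V-V)$, and set $P=Z(\bar FZ)^+$, where $^+$ denotes the pseudoinverse. By (5.4), $P$ is bounded and Lipschitz with constant $C$, and $P\bar F(v-u)=v-u$. Hence $v-u=P\dot e-PG(t,e)v$. The function $z=\vartheta-Pe$ satisfies
$$\dot z=-z-(P+\dot P)e-PG(t,e)v,\qquad z(0)=0.$$
Thus $\|z\|_*\le C\|e\|$, and $d(u,v)^2\le C\|e\|_*^2\le C(\|x_u-x_d\|_*^2+\|x_v-x_d\|_*^2)$. □

In the outer convexification, (5.4) says that the vector fields of the modes are uniformly affinely independent.

**Corollary 2 (Nonlinear tracking)** Let Assumption 1 and (5.4) hold, and let $J(v)$ be $\|x_v-x_d\|_*^2$ plus nonnegative costs. Then Algorithm 1 finds $\hat v\in\Omega$ with $J(\hat v)\le(1+\varepsilon)J^\star$. The effort is $\exp(C\varepsilon^{-1}\ln^2(2/\varepsilon))\operatorname{poly}(N,T,|V|,n_x,1/r)$.

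*Proof* Apply Proposition 1 with $J_0=0$ and then (5.2). □

*Remark 1 (Further model features)* Mode-specific dwell times change only the test on label 1. Nonnegative switching costs can be added exactly to the arc lengths, and they preserve (G).

Continuous controls can be modeled by compact sets $V_i$. By (3.3), replacing each $V_i$ by a $\zeta/(CT)$-net changes $J^\star$ by at most $\zeta$. Such nets have polynomial size. Given the nets, (5.1) carries over with $3\zeta$ in place of $\zeta$, after lowering $\underline J$ by $\zeta$.

*Remark 2 (A constant factor without memory)* By Lemmas 1 and 2, $J(v)-J(u)$ differs from $\int_0^T(v-u)^\top(\bar H+Q^\top\bar F\vartheta)\,dt$ by at most $Cd(u,v)^2$. Minimizing this integral plus $Cd(u,v)^2$ to accuracy $\zeta$ needs only labels 1 and 2. For $u=u^\star$ and growth of order two, the result satisfies $J(\hat v)-J_{\rm rel}\le(1+C/\gamma)(J^\star-J_{\rm rel})+\zeta$.

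*Remark 3 (Convex hull relaxations)* It was observed in [20] that adding relaxed MDT constraints to the nonlinear program had little effect. Such constraints can have no effect at all. Take $\dot x=v_1-\frac12$, $x(0)=0$, $v_1\in\{0,1\}$ and $J=\|x\|_*^2$. The control $v_1\equiv\frac12$ is the mean of two feasible controls, so the minimum of $J$ over $\operatorname{conv}\Omega$ is $0=J_{\rm rel}<J^\star$. In contrast, the shortest path linear program that defines $\underline J$ closes a fraction $1-\varepsilon$ of the gap, up to $\zeta$.

## 6 Limits of Approximation

In this section $T=1$, $V$ consists of the two unit vectors of $\mathbb R^2$, and $C_U=C_D=\tau$. We identify a control with its first component $\omega$.

### 6.1 The Ratio of the CIA Decomposition

**Proposition 2 (Unbounded ratio)** For every integer $1/\tau\ge4$ there is an instance with the following properties. It satisfies Assumption 1 and has growth of order two, both with absolute constants. Every optimal CIA rounding $v$ of its relaxed minimizer satisfies
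$$J(v)-J_{\rm rel}\ge\frac{3}{8\tau}\,(J^\star-J_{\rm rel}).$$

*Proof* Use the grid length $\tau/4$. Let $\alpha=0$ on $[\tau/2,\tau)$ and $\alpha=1$ elsewhere. Take $\dot x=\omega$, $x(0)=0$, $\theta(t)=x(t)-\int_0^t\alpha\,ds$ and $J=\|\theta\|_*^2$. The relaxed minimizer is $\alpha$, $J_{\rm rel}=0$, and growth follows from (2.2).

Switching on once, at $\tau/4$, gives $\max|\theta|=\tau/4$. A control that switches off at a time in $(0,1-\tau]$ stays off for a duration of at least $\tau$, and so reaches $\theta\le-\tau/2$. Hence an optimal CIA solution coincides on $[0,1-\tau]$ with the indicator function of $\{t\ge s\}$ for some $s\ge0$.

For this control $\theta(\tau/2)=-\min\{s,\tau/2\}$ and $\theta(\tau)=\tau/2-\min\{s,\tau\}$, which forces $s=\tau/4$. Then $\theta=\tau/4$ on $[\tau,1-\tau]$, and $J\ge\tau^2/32$. Switching on once at $\tau/2$ instead gives $J=\tau^3/12$. □

### 6.2 Hardness Results

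**Theorem 3 (Growth of order two is the threshold)** There are absolute constants $L$ and $\gamma$ with the following property. Consider two-mode instances with linear dynamics, convex quadratic costs, piecewise polynomial data and $J_{\rm rel}=0$ that satisfy Assumption 1. Unless P = NP:

(a) For any fixed $s\in(0,1]$ and $c\ge1$, no polynomial-time algorithm finds $v\in\Omega$ with $J(v)\le cJ^\star$ on all such instances with growth of order $2+s$ and constant $\gamma$.

(b) No algorithm polynomial in the input size and in $1/\varepsilon$ finds $v\in\Omega$ with $J(v)\le(1+\varepsilon)J^\star$ on all such instances with growth of order two and constant $\gamma$.

*Proof* See Appendix B. □

Since $d$ is bounded, part (a) extends to all higher orders with a smaller $\gamma$.

## 7 Conclusions

Under Assumption 1 and quadratic growth, with fixed constants and a fixed number of modes and control components, the loss caused by minimum dwell times can be approximated to any fixed relative accuracy in polynomial time, up to an additive tolerance. A matching control is computed along the way. Neither nonconvexity nor a large state dimension prevents this, whereas any weaker order of growth does, unless P = NP.

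We have not treated state constraints. On singular arcs of higher order, growth of order two typically fails, and then only Corollary 1 is guaranteed to apply. Theorem 3 shows that an extension to such arcs must use more than a growth order in $d$. For computation, the small graph of Remark 2 is the natural starting point.

## A Proof of Theorem 1

Fix $u\in\mathscr A$ and $v\in\Omega$. Put $y_b=y(s_b)$, and let $a_b$ be the mean of $|\vartheta|$ over $B_b$. The constants in the error estimates do not depend on $C_0$, so we may assume that $\delta\le\varepsilon/C_0$ is small compared with them.

### A.1 Lemmata for the Predictor

**Lemma 3 (Label errors)** Along the path of $v$ we have $|\hat\vartheta-\vartheta|\le\eta$. Entry by entry,
$$|\hat S_b-S_b|\le\delta|S_b|+\eta.$$

*Proof* The flow of (2.1) is nonexpansive, so $|\hat\vartheta-\vartheta|\le\sqrt m\,n_s\rho\le\eta/8$. At the end of a block, each accumulator entry thus has error at most $\eta/8+n_s\rho\le\eta/4$. Rounding a number $z$ onto (4.1) changes it by at most $\delta|z|+\eta/4$. □

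**Lemma 4 (Consistency)** For every block,
$$|y_{b+1}-y_b-\delta\Gamma_b(y_b,\hat S_b)|\le C\delta\big(\delta(a_b+|y_b|)+\eta\big).$$

*Proof* Write $E_b=\delta(a_b+|y_b|)$. By (3.2) and Gronwall's inequality, $|y(t)-y_b|\le CE_b$ on $B_b$. The quotient $(y_{b+1}-y_b)/\delta$ is the mean over $B_b$ of
$$G(t,\bar F\vartheta+y)v+(\bar F-D_0)\vartheta-\sum_ku_kD_k\vartheta.$$
Replace $y$ by $y_b$, and freeze the time argument of $G$, $\bar F$ and all $D_k$ at $s_b$. By (3.1) and the Lipschitz bounds, this changes the mean by at most $CE_b$.

Next expand $G(s_b,\cdot)$ to first order at $\tilde e=\bar F(s_b)S^\vartheta+y_b$. Since $|\vartheta-S^\vartheta|\le4\delta$ on $B_b$, the remainder is at most $C\delta|\vartheta-S^\vartheta|$. Its mean is at most $C\delta a_b$. The mean of the expanded expression is exactly $\Gamma_b(y_b,S_b)$.

It remains to pass to $\hat S_b$. By Lemma 3, the entries of $S^v$ change by at most $2\delta$. In $\Gamma_b$ they multiply $G(s_b,\tilde e)$ or $S^\vartheta$, both of size $O(a_b+|y_b|)$. This change therefore costs $CE_b$. All other entries of $S_b$ are at most $a_b$ in absolute value, and so change by at most $\delta a_b+\eta$. On bounded signatures, $\Gamma_b$ is $C$-Lipschitz in these entries. □

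**Lemma 5 (Stability)** A composition of $j$ consecutive maps $y\mapsto y+\delta\Gamma_b(y,\hat S_b)$ has Lipschitz constant at most $Ce^{-j\delta/(2L)}$.

*Proof* Each map is $(1+C\delta)$-Lipschitz, which suffices if $T\le L$.

Now let the dynamics be contractive. The matrix $S^{v\vartheta}-S^v(S^\vartheta)^\top$ is the mean of $v(\vartheta-S^\vartheta)^\top$, so it is $O(\delta)$. By Lemma 3 the same holds for $\hat S_b$, and $\hat S^v-S^v=O(\delta)$. Hence $\Gamma_b(\cdot,\hat S_b)$ differs by a $C\delta$-Lipschitz map from
$$y\mapsto G\big(s_b,\bar F(s_b)\hat S^\vartheta+y\big)S^v.$$
Since $S^v\in\operatorname{conv}V$, the Jacobian $A$ of this map satisfies $|I+\delta A|^2\le1-2\delta/L+C\delta^2$. Each map in the composition therefore has Lipschitz constant at most $1-\delta/L+C\delta^2\le1-\delta/(2L)$. □

**Lemma 6 (Relative prediction error)** Let $\hat y(t)=\hat y_b$ on $B_b$ and $\hat y(T)=\hat y_{n_b}$. Then
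$$\|y-\hat y\|_*\le C\delta\|\vartheta\|+C\eta\sqrt T.$$

*Proof* Set $y_j=0$ for $j<0$. Lemmas 4 and 5 and the inequality $e^{-n_r\delta/(2L)}\le\delta$ give
$$|y_b-\hat y_b|\le C\delta|y_{b-n_r}|+C\sum_{j=0}^{b-1}\delta e^{-(b-1-j)\delta/(2L)}\big(\delta(a_j+|y_j|)+\eta\big).\tag{A.1}$$
On each block,
$$\int_{B_j}|y-y_j|^2\,dt\le\delta^2\int_{B_j}|\dot y|^2\,dt.\tag{A.2}$$
Together with Lemma 1 and Jensen's inequality, this implies $\sum_j\delta(a_j+|y_j|)^2\le C\|\vartheta\|^2$.

The weights $\delta e^{-i\delta/(2L)}$, $i\ge0$, have sum at most $C$. Young's inequality applied to (A.1) thus yields
$$\Big(\sum_{b<n_b}\delta|y_b-\hat y_b|^2\Big)^{1/2}\le C\delta\|\vartheta\|+C\eta\sqrt T.$$
With (A.2) and Lemma 1, this bounds $\|y-\hat y\|$. For $b=n_b$, apply the Cauchy–Schwarz inequality in (A.1) and use $\sup|y|\le C\|\vartheta\|$. This gives $|y(T)-\hat y(T)|\le C\delta\|\vartheta\|+C\eta$. □

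### A.2 Path Lengths

Write $d=d(u,v)$ and $\tilde J=\frac12(J^++J^-)$. Then $\tilde J(v)$ is the right-hand side of (3.3) with $(\hat\vartheta,\hat y)$ in place of $(\vartheta,y)$.

We first replace $\vartheta$ by $\hat\vartheta$. By Lemmas 1–3 this costs at most $C\eta T$. We then replace $y$ by $\hat y$. Using (3.4), Lemmas 1 and 6, and $d^2\le8T$, we obtain
$$
\begin{aligned}
|J(v)-\tilde J(v)|&\le C\eta T+C\big(\|\hat\vartheta\|_*+\|y\|_*+\|\hat y\|_*\big)\|y-\hat y\|_*\\
&\le C\eta T+C(d+\eta\sqrt T)(\delta d+\eta\sqrt T)\\
&\le C\delta d^2+C\eta T.
\end{aligned}
$$
Also $\big|\|\hat\vartheta\|_*^2-d^2\big|\le C\eta T$. For $C_0$ large enough, these two bounds are at most $\frac\varepsilon2d^2+\frac\zeta4$ and $\frac\zeta4$, respectively. The asserted inequalities follow because
$$J^\pm(v)=\tilde J(v)\pm\big(\tfrac\varepsilon2\|\hat\vartheta\|_*^2+\tfrac\zeta2\big).$$

### A.3 Size of the Graph

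There are $n_s+1$ layers, and each node has at most $|V|$ outgoing arcs. Within a layer, label 1 takes at most $|V|(N+1)^{n_\omega}$ values. The entries of labels 2 and 3 are bounded by $3$, so together they take at most $(C/\rho)^{m+n_S}$ values.

By (4.1), each stored entry takes at most $C\delta^{-1}\ln(12/\eta)$ values. Label 4 has at most $\nu=n_Sn_r$ entries. Since $z^\nu\le\nu!\,e^z$ for $z\ge0$, it takes at most
$$\big(C\delta^{-1}\ln(12/\eta)\big)^\nu\le(C/\delta)^\nu\,\nu!\,\frac{12}{\eta}\le\frac1\eta\exp\!\big(C\delta^{-1}\ln^2(1/\delta)\big)$$
values.

Finally, $1/\delta\le C/\varepsilon$, $n_s\le C(N+T)/\varepsilon$, $1/\eta\le CT/(\varepsilon\zeta)$ and $1/\rho=8mn_s/\eta$. Multiplying the counts and absorbing the powers of $1/\varepsilon$ into the exponential gives the stated bound. □

## B Proof of Theorem 3

We reduce from the following problem. Given a nonnegative integer matrix $M$ with $K$ columns and all row sums equal to $4$, decide whether $Mz=2\cdot\mathbf 1$ for some $z\in\{0,1\}^K$. This is satisfiability for the relation "exactly two out of four", which is NP-complete by Schaefer's dichotomy theorem [18]. After adding zero columns, we may assume that $M$ has at most $K$ rows and, in part (a), that $K>c$.

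*Construction.* Let $h=1/(2K+1)$ and $\tau=h/n_0$ with an integer $n_0\ge4$. Use the grid length $\tau/2$. The *slots* are the intervals $[jh,jh+\tau]$ for $j=1,\dots,2K$. Let $\alpha=\frac12$ on the slots and $\alpha=0$ elsewhere, and put $A(t)=\int_0^t\alpha\,ds$.

Fix a piecewise polynomial $C^2$ function $\varphi$ that equals $1$ on $[0,\frac14]$ and vanishes outside $[-\frac12,\frac12]$. With $M_k$ the columns of $M$, the states start at zero and obey
$$\dot x=\omega,\qquad\dot\xi=K^{-3}\sum_{k=1}^K\varphi\big(t/h-(2k-1)\big)M_k\,\omega.$$
Let $\theta=x-A$, and let $\mu(\omega)$ be the integral of $\omega$ outside the slots. For $\lambda\in(0,1]$ define
$$J(\omega)=\lambda\|\theta\|_*^2+\big|\xi(1)-2K^{-3}\tau\mathbf 1\big|^2+\mu(\omega).$$
The bumps have disjoint supports, $|M_k|\le4\sqrt K$, and two time derivatives contribute a factor $O(K^2)$. Hence Assumption 1 holds with an absolute $L$. Moreover $J(\alpha)=0$, so $J_{\rm rel}=0$.

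*The gap.* Put $E=\int_0^1\operatorname{dist}(A(t),\tau\mathbb Z)^2\,dt$, so that $0<E\le\tau^2/4$. A feasible control with $\mu>0$ is on during a whole grid interval outside the slots. It therefore has
$$J\ge\tau/2\ge\lambda E+K^{-6}\tau^2.$$
If $\mu=0$, the minimum up time forces the control to be on exactly on a union of slots. Conversely, every such union is feasible. For these controls $\theta(t)\equiv\pm A(t)$ modulo $\tau$ at every $t$, so $\|\theta\|_*^2\ge E$. Equality holds if, for each $k$, exactly one of the slots $2k-1$ and $2k$ is on. Furthermore $\xi(1)=K^{-3}\tau Mz$, where $z_k$ indicates whether slot $2k-1$ is on. Consequently,
$$J^\star=\lambda E\ \text{ for yes-instances},\qquad J^\star\ge\lambda E+K^{-6}\tau^2\ \text{ for no-instances}.\tag{B.1}$$

*Part (b).* Take $\lambda=1$ and $n_0=4$. By (2.2), the instance has growth of order two with an absolute constant. The two values in (B.1) differ by a factor of at least $1+4K^{-6}$. An algorithm as in (b), run with $\varepsilon=K^{-6}$, would decide the problem in polynomial time.

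*Part (a).* Take $\lambda=K^{-7}$, and choose $n_0$ polynomial in $K$ such that $(K\tau)^s\le\lambda$. For a relaxed control put $D=\|\theta\|_*$. Since $|\theta|\le\min\{1,K\tau+\mu\}$, there are two cases.

- If $\mu\ge K\tau$, then $D\le\min\{2,3\mu\}$, so $D^{2+s}\le12\mu\le12J$.
- If $\mu<K\tau$, then $D\le3K\tau$, so $D^{2+s}\le3\lambda D^2\le3J$.

By (2.2), the instance has growth of order $2+s$ with an absolute constant. The two values in (B.1) differ by a factor of at least $4K>c$, so a $c$-approximation would decide the problem. □
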